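# How Much Must a Skill Store to Be Composable? Sharp Exponents for Maximum Entropy Policies with Bounded Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the soft Q-functions of separately trained skills gives a policy for their average reward. The average is biased, and the known exact corrections are learned with all the skills present. We determine how much each skill must store, in isolation, for the bias to be removed without further training.

Consider a finite MDP with discount $\gamma$ and at most $K$ exactly solved tasks, each of weight at least $1/K$. Suppose that averaging overestimates the optimal value by at most $L$ temperature units at every state, a condition certified by the Rényi bound of Haarnoja et al. Each skill attaches a bit string to each state–action pair, using only its own policy, the dynamics and a shared random seed. We prove that $\delta^{-\kappa+o(1)}$ bits are sufficient, and in the worst case necessary, to recover a compound Q-value within $\delta$ with high probability. The exponent $\kappa(K,L,\gamma)$ is explicit, and the bound is independent of the reward range and of the numbers of states and actions. As $\gamma\to1$, the exponent tends to $\max\{K,KL+1\}$, or to $\max\{K,KL\}$ for deterministic dynamics. For entropy-regularized regret it is halved. These results concern storage, and we do not claim that the strings can be computed efficiently.

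## I. INTRODUCTION

A library of skills is most useful when it can grow one skill at a time, with each skill trained alone and later combined with partners it has never seen. Haarnoja et al. [1] proposed a way to do this in maximum entropy reinforcement learning: average the soft Q-functions. They bounded the resulting overestimate by a discounted sum of Rényi divergences between the policies, and asked whether a correction could reduce the bias.

Exact corrections exist [2], [3], but they solve a new Bellman equation that involves all the constituent policies. This gives up the independence that made composition attractive. Can the correction instead be assembled from information that each skill prepares alone? A skill could store its entire reward function, so the substance of the question is how little will do.

We find that the divergence in [1] determines the answer. Suppose that at most $K$ exactly solved skills in a finite discounted MDP are combined with weights at least $1/K$, and that the overestimate is at most $L$ at every state. Using only its policy, the dynamics and a shared seed, each skill can store strings whose length is independent of the size of the MDP. The strings at a single state–action pair determine the compound Q-value there to a prescribed accuracy, with high probability.

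Our main contribution is the exact worst-case exponent of this length, for every $K\ge2$, $L>0$ and $\gamma\in(0,1)$, under both stochastic and deterministic dynamics. For example, take two equally weighted skills whose expected discounted Rényi divergence is at most $D$ nats, from every state and under every policy. The storage needed for regularized regret $\varepsilon$ is a power of $1/\varepsilon$ whose exponent, in the long-horizon limit, is
$$\max\{1,\ (D+1)/2\}.$$
Thus disagreement does not affect the exponent up to one nat, and beyond that it raises the exponent linearly.

## II. RELATED WORK

Disjunctions of tasks compose exactly in linearly solvable and related control problems [5], [6]. For the conjunctive, summed-reward problem of [1], the closest results are the divergence correction of Hunt et al. [2] and its extension by Adamczyk et al. [3]. Both learn a correction from the constituents jointly. Further bounds on the uncorrected composition appear in [4]. Successor features [7] and option keyboards [8] use reward features that are available during training. The same bias arises when language models are combined token by token, and is left uncorrected in recent work such as [9].

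Sampling-based planners estimate values at a cost independent of the state space [10]–[12]. Their guarantees depend on the number of actions or on the reward range. Our bounds depend on neither, and they have matching lower bounds in the accuracy exponent.

Our proofs use several existing ideas. Coordinated sampling estimates an inner product from separate sketches [13], which essentially handles two skills and a single decision. We implement it with a shared Poisson process, as is common in information theory [14]. We also use multilevel Monte Carlo [15], applied to soft Bellman equations in [12], and the linearization of Bellman equations [11], [16]. The proof of Lemma 1 follows the Bellman function method for reverse Hölder inequalities [17]. The lower bounds reduce from the index problem [18]. To our knowledge, Lemma 1 and the resulting exponents for sequential composition are new.

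## III. PRELIMINARIES

### A. Notation

The MDP has finitely many states, finite action sets $\mathcal A(s)$, transition kernel $p$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $Pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. A *node* is a state or a state–action pair, and $\|\cdot\|$ is the maximum norm over nodes. Fix an integer $K\ge2$ and a real $L>0$. The letter $c$ denotes positive constants that depend only on $K$ and $L$.

### B. Maximum Entropy Reinforcement Learning

We measure rewards in units of the temperature. The soft optimal values and policy for a reward $r$ satisfy
$$Q=r+\gamma PV,\qquad V(s)=\log\sum_a e^{Q(s,a)},\qquad \pi(a|s)=e^{Q(s,a)-V(s)}.$$
Regret always refers to the entropy-regularized return. For any policy $\hat\pi$, the soft performance difference identity reads
$$V(s)-V^{\hat\pi}(s)=\mathbb E_{\hat\pi}\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\hat\pi(\cdot|s_t)\,\|\,\pi(\cdot|s_t)\big).\tag{1}$$

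### C. Additive Composition

A *compound task* has reward $\sum_i w_ir_i$, where $\sum_iw_i=1$ and every $w_i\ge1/K$. This includes the average of any set of at most $K$ skills from a library. Let $Q_i,V_i,\pi_i$ be optimal for $r_i$, and let $Q^*,V^*,\pi^*$ be optimal for the compound task. Put
$$Q_\Sigma=\sum_iw_iQ_i,\qquad G(a|s)=\prod_i\pi_i(a|s)^{w_i}.$$
The *bias* is $\Delta(s,a)=Q_\Sigma(s,a)-Q^*(s,a)$ at pairs and $\Delta(s)=\sum_iw_iV_i(s)-V^*(s)$ at states. Substituting into the Bellman equations gives the recursion of [2]:
$$\Delta(s,a)=\gamma P\Delta(s,a),\qquad e^{-\Delta(s)}=\sum_aG(a|s)e^{-\Delta(s,a)}.\tag{2}$$
Moreover, $\pi^*(a|s)=G(a|s)e^{\Delta(s)-\Delta(s,a)}$.

We call the task *$L$-compatible* if $\Delta(s)\le L$ at every state. To relate this to [1], let $d(s)=-\log\sum_aG(a|s)$ and let $C$ solve
$$C(s)=d(s)+\gamma\max_aPC(s,a).$$
For two equally weighted skills, $d$ is half the Rényi divergence of order $1/2$, and $\gamma PC$ is the bound obtained in the proof of [1, Lemma 1]. The monotone contraction defined by (2) maps $0$ to $d\ge0$ and maps $C$ to at most $C$. Hence $0\le\Delta\le C$, and $C\le L$ implies $L$-compatibility.

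## IV. CORRECTING THE COMPOSITION OF INDEPENDENT POLICIES

### A. Preparing Skills in Isolation

An *$m$-bit scheme* draws a shared random seed, independently of the rewards. Skill $i$ stores a string $F_i(s,a)\in\{0,1\}^m$ at each pair. The string may depend on the dynamics, the seed and $r_i$, but not on the other rewards or on the weights. One can think of $F_i$ as additional outputs of the skill's critic.

When a compound task is chosen, a decoder computes $\hat\Delta(s,a)$ from the weights and the strings at $(s,a)$. The corrected Q-function and policy are
$$\hat Q=Q_\Sigma-\hat\Delta,\qquad \hat\pi(a|s)\propto e^{\hat Q(s,a)}.$$
The decoder uses no simulator and reads nothing at other states.

### B. Bounding the Size of the Correction

Define
$$\kappa^*=\max\left\{K,\ \sup_{0<\beta\le\gamma}\frac{KL(1-\beta)+\log(\gamma/\beta)}{\log(1/\beta)}\right\},\qquad 
\kappa^{\rm det}=\max\left\{K,\ \frac{KL(1-\gamma)}{\log(1/\gamma)}\right\}.\tag{3}$$

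We first quantify how well a single skill covers the behavior of the compound optimum. For a node $z$, let $\Omega_t(z)$ be the set of possible paths $\tau=(s_0,a_0,\dots,s_t,a_t,s_{t+1})$ starting at $z$. For nonnegative action weights $q$, write
$$q(\tau)=\prod_{j=0}^tq(a_j|s_j)\,p(s_{j+1}|s_j,a_j),$$
omitting the factor $q(a_0|s_0)$ when $z$ is a pair.

**Lemma 1.** *Let $\lambda=1/(\kappa^*-1)$. For every $L$-compatible task, constituent $i$, node $z$ and $t\ge0$, the policy $q=\pi^*$ satisfies*
$$\sum_{\tau\in\Omega_t(z)}\big(\gamma^tq(\tau)\big)^{1+\lambda}\pi_i(\tau)^{-\lambda}\le c\,(t+1).\tag{4}$$
*For deterministic dynamics, this holds with $\lambda=1/(\kappa^{\rm det}-1)$.*

*Proof.* See Appendix A.

A skill's own trajectories therefore give importance weights with a controlled moment for every compatible set of partners. The weights involve the unknown bias at later nodes. We handle this by storing progressively coarser sketches along the sampled trajectories.

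**Theorem 1.** *Let $0<\delta\le1/2$ and $\ell=3+\log(H/\delta)$. Every finite MDP has a scheme with*
$$m\le\delta^{-\kappa^*}(H\ell)^{c\log^2\ell}$$
*such that, for every $L$-compatible compound task and all $s,a$,*
$$\Pr\big(|\hat Q(s,a)-Q^*(s,a)|>\delta\big)\le\delta^2,\qquad 
\mathbb E\big[V^*(s)-V^{\hat\pi}(s)\big]\le cH\delta^2.$$
*The randomness is that of the seed. For deterministic dynamics, $\kappa^*$ can be replaced by $\kappa^{\rm det}$.*

*Proof.* See Appendix B.

The same strings serve every compatible combination, so their length does not depend on the size of the library. The exponent cannot be improved, even under the stronger divergence hypothesis of [1].

**Theorem 2.** *Fix $K,L,\gamma$ and $\kappa<\kappa^*$. For all sufficiently small $\delta$, there are a finite MDP, a state $s_0$ with two actions, and a family of compound tasks with $K$ equal weights and $C\le L$, such that $m\ge\delta^{-\kappa}$ is necessary for either of the following guarantees over the family:*

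1. *each value $Q^*(s_0,a)$ is estimated within $\delta$ with probability at least $3/4$;*
2. *the expected regret from $s_0$ is at most $\delta^2$.*

*This holds for any decoder of the strings at $s_0$, even one that also knows the dynamics, the seed and all $Q_i(s_0,\cdot)$. If $\kappa<\kappa^{\rm det}$, the dynamics can be deterministic.*

*Proof.* See Section V and Appendix C.

**Corollary 1.** *Fix $K,L,\gamma$. Over finite MDPs and $L$-compatible tasks, the optimal worst-case storage is $\delta^{-\kappa^*+o(1)}$ for accuracy $\delta\to0$, and $\varepsilon^{-\kappa^*/2+o(1)}$ for expected regret $\varepsilon\to0$. The same holds with $\kappa^{\rm det}$ for deterministic MDPs. Furthermore,*
$$\lim_{\gamma\to1}\kappa^*=\max\{K,KL+1\},\qquad \lim_{\gamma\to1}\kappa^{\rm det}=\max\{K,KL\}.$$

*Proof.* For fixed $\gamma$, the extra factor in Theorem 1 is $\delta^{-o(1)}$, so the two theorems match. The fraction defining $\kappa^*$ is at most $KL+1$, and it approaches this value if we let $\gamma\to1$ and then $\beta\to1$. The second limit is immediate. ∎

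## V. HARD INSTANCES

### A. Setup

We specify skills by their policies. A positive policy $\pi_i$ is optimal for $r_i=\log\pi_i$, with $V_i\equiv0$. Appendix C removes the zero probabilities used below.

At $s_0$ all skills choose uniformly between two actions. One leads to a state $s_1$, and the other to an absorbing sink with a single action. Skill 1 depends on a string $\chi\in\{0,1\}^n$. The other $K-1$ skills are identical and depend on an index $J\in[n]$. In both constructions, $\Delta(s_1)$ reveals $\chi_J$.

### B. A Single Decision

State $s_1$ has actions $\{0\}\cup([n]\times\{0,1\})$, all leading to the sink. Let $\rho=1-e^{-L/2}$. Every skill puts mass $1-\rho$ on action $0$. Skill 1 puts mass $\rho/n$ on each $(j,\chi_j)$, and the others put mass $\rho$ on $(J,0)$. This instance accounts for the term $K$ in (3).

### C. Persistent Disagreement

Fix rationals $\phi\in(0,1)$ and $\sigma\in(0,1]$, with common denominator $M$, such that
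$$\bar d:=K^{-1}\log(1/\phi)<L(1-\gamma\sigma).\tag{5}$$
The states below $s_0$ are words of length at most $t$ over $[M]\times[M]$, with $s_1$ the empty word. Action $a\in[M]$ appends $(a,\xi)$, where $\xi\in[M]$ is uniformly random. When $\sigma=1$ we omit $\xi$, and the dynamics are deterministic. Each word of length $t$ is a *leaf*, with two actions leading to the sink.

A *box* is a set of leaves $\prod_{l=1}^t(A_l\times X_l)$ with $|A_l|=\phi M$ and $|X_l|=\sigma M$. Choose boxes $B_1,\dots,B_n$ so that at most a quarter of each is covered by the others. Let $\mu^\pm=(\frac12\pm\rho,\frac12\mp\rho)$ for a small fixed $\rho>0$.

Skill 1 is uniform before the leaves. It plays $\mu^-$ at a leaf that lies in exactly one box $B_j$ with $\chi_j=1$ and in no other box. It plays $\mu^+$ at all other leaves.

Call a word *live* if it is a prefix of a leaf in $B_J$, and *dead* otherwise. At live inner states, the other skills are uniform on the next action set $A_l$ of $B_J$. They play $\mu^+$ at live leaves and are uniform at dead states.

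The disagreement at each step is small enough to keep $C$ bounded. Over many steps, however, it lets the partners single out an exponentially small part of skill 1's behavior.

## VI. DISCUSSION AND FUTURE WORK

Under a uniform bias bound, the correction sought in [1] can be prepared by each skill separately, and the accumulated divergence sets its worst-case storage exponent. This also gives a precise form to the suggestion in [1] that entropy aids composition. At temperature $\alpha$, over tasks whose bias is at most $\Gamma$ in reward units, the long-horizon exponent is $\max\{K,1+K\Gamma/\alpha\}$.

Several questions remain. Our encoders use exact policies and dynamics and may enumerate exponentially many paths, so learning such critics efficiently is open. We have not shown that the horizon factor in Theorem 1 is optimal. Finally, the hard instances use increasingly small action probabilities, and the first uses increasingly many actions. Additional structure may permit smaller exponents.

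## APPENDIX

A *field* is a function $x$ from nodes to $[0,L]$. Put
$$q_x(a|s)=G(a|s)e^{x(s)-x(s,a)}.$$
Call $x$ *admissible* if $x\le\Delta$, $x(s,a)=\gamma Px(s,a)$, and $\sum_aq_x(a|s)\le1$ at every state. For an $L$-compatible task, both $0$ and $\Delta$ are admissible, and $q_\Delta=\pi^*$.

### A. Proof of Lemma 1

We also prove the following companion statement.

**Lemma 2.** *For every admissible $x$, inequality (4) holds with $q=q_x$ and $\lambda=1/(K(L+1))$.*

In all cases $\lambda\le1/(K-1)$. Put $w=1/K$ and $\theta=\lambda K\le2$. Since $w_i\ge w$, we can write $G=\pi_i^{\,w}G_i^{1-w}$, where $G_i$ is a weighted geometric mean of the constituent policies. Thus $G_i$ has mass at most one, both on actions and on paths.

**A Hölder bound.** If $q$ has mass at most one and $q\le e^\Lambda G$, on actions or on paths, then
$$\sum q\,(q/\pi_i)^\lambda\le\Big(\sum q\,(q/\pi_i)^{1/(K-1)}\Big)^{\lambda(K-1)}\le e^{\theta\Lambda}.\tag{6}$$
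The last step holds because each summand is at most $e^{\Lambda K/(K-1)}G_i$.

For $\lambda=1/(\kappa^*-1)$, rearranging (3) gives
$$\gamma^\lambda\beta\,e^{\theta L(1-\beta)}\le1\qquad(0<\beta\le\gamma).\tag{7}$$
For $\lambda=1/(\kappa^{\rm det}-1)$, it gives (7) at $\beta=\gamma$.

**Deterministic dynamics.** Here $\Delta(s_j,a_j)=\gamma\Delta(s_{j+1})$, so telescoping gives $\pi^*(\tau)\le e^{L+t(1-\gamma)L}G(\tau)$. By (6) and (7), the sum in (4) is at most $e^{\theta L}$.

**A pointwise inequality.** For $A,B>0$ and $X\le1/\theta$, we claim that
$$A^{-\lambda}\big(X+w\log A+(1-w)\log B\big)\le X+(w-\lambda X)(A-1)+(1-w)(B-1).\tag{8}$$
Set $X'=X-(1-w)$, $\mu=w-\lambda(1-w)\ge0$, and $\nu=\mu-\lambda X'=w-\lambda X\ge0$. Since $\log B\le A^\lambda B-1-\lambda\log A$, the left side is at most
$$(1-w)B+A^{-\lambda}(X'+\mu\log A).$$
The function $u\mapsto e^{-\lambda u}(X'+\mu u)-\nu e^u$ has derivative $\nu(e^{-\lambda u}-e^u)-\lambda\mu ue^{-\lambda u}$. It is therefore maximized at $u=0$, where it equals $X'-\nu$. Taking $u=\log A$ proves (8).

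**Reduction to one step.** Let $x$ be admissible and $q=q_x$. Define
$$\mathcal M\Phi(s)=\gamma^{1+\lambda}\sum_aq\,(q/\pi_i)^\lambda\,P\Phi(s,a).$$
Suppose that $\mathcal M(b+x)\le\rho\,(b+x)$ for some $b>0$ and $\rho\ge1$. From a state, the sum in (4) is $\mathcal M^t$ applied to the function $\sum_aq(q/\pi_i)^\lambda$. By (6), this function is at most $e^{\theta L}(b+x)/b$. So the sum is at most
$$e^{\theta L}\rho^t(1+L/b).\tag{9}$$
From a pair, the sum is $1$ when $t=0$, and otherwise is at most an average of sums from states with $t-1$ in place of $t$. Thus (9) holds there too.

To verify the supposition, take $A=\pi_i/q$ and $B=G_i/q$. Then
$$x(s,a)=x(s)+w\log A+(1-w)\log B,\qquad \sum_aqA=1,\qquad\sum_aqB\le1.$$

**Proof of Lemma 2.** Take $X=1+x(s)\in[1,1/\theta]$ and let $Z=\sum_aq\le1$. Summing (8) against $q$ gives
$$\sum_aq(q/\pi_i)^\lambda\big(1+x(s,a)\big)\le ZX+(1-Z)(1-\lambda X)\le X.$$
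Since $\gamma^{1+\lambda}P(1+x)\le1+x(s,a)$, we may use $b=\rho=1$ in (9). ∎

**General dynamics in Lemma 1.** Now $x=\Delta$ and $q$ has mass one. For $X=\Delta(s)+\gamma b$, we have
$$\sum_aq(q/\pi_i)^\lambda\big(\gamma b+\Delta(s,a)\big)\le h(X),\qquad 
h(X)=\begin{cases}X,&X\le1/\theta,\\ e^{\theta X-1}/\theta,&X>1/\theta.\end{cases}$$
The first case follows by summing (8). For the second, apply (8) with $1/\theta$ in place of $X$ and $e^{K(X-1/\theta)}A$ in place of $A$. The coefficient $w-\lambda/\theta$ then vanishes.

Both $h(X)/X$ and $(u+\gamma b)/(u+b)$ are nondecreasing, and $h(X)\le e^{\theta X-1}/\theta$ everywhere. Hence
$$\frac{\mathcal M(b+\Delta)}{b+\Delta}\le\frac{\gamma^\lambda h(L+\gamma b)}{L+b}\le R(b):=\frac{\gamma^\lambda e^{\theta(L+\gamma b)-1}}{\theta(L+b)}.$$
Let $b_0=\max\{0,\,1/(\theta\gamma)-L\}$. Then $R(b_0)$ is the left side of (7) at $\beta=\min\{\gamma,1/(\theta L)\}$, so $R(b_0)\le1$. For $b=b_0+1/(t+1)$ we get $R(b)\le e^{\theta/(t+1)}$, and (9) is at most $c(t+1)$. ∎

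### B. Proof of Theorem 1

Set $T=\lceil c_0(H\log(1/\delta))^2\rceil$, with $c_0=c_0(K,L)$ sufficiently large. Then
$$H\le\sqrt T,\qquad\gamma^T\le e^{-\sqrt T},\qquad\delta\ge2e^{-\sqrt T/2}.$$

#### 1) A Newton step as a sum over paths

For a field $x$, define
$$N[x](z)=e^{-x(z)}\sum_{t<T}\ \sum_{\tau\in\Omega_t(z)}\gamma^tq_x(\tau)\big(1-\gamma+x(s_t,a_t)-\gamma x(s_{t+1})\big).$$

**Lemma 3.**

(a) *If $\|x-\Delta\|\le\eta\le1/T$, then $\|N[x]-e^{-\Delta}\|\le c(H\eta^2+\gamma^T)$.*

(b) *If $x$ is admissible and $\eta=\|\Delta-x\|$, there is an admissible $x^+$ with $\|\Delta-x^+\|\le\eta-\log(1+\eta)$ and $|N[x](s)-e^{-x^+(s)}|\le\gamma^T$ at every state.*

*Proof.* (a) Let $u=x-\Delta$ and $W=e^u$. By (2), $W(s)=\sum_aq_x(a|s)W(s,a)$. With $\psi(u)=e^u-1-u\in[0,\eta^2]$, we also have
$$W(s,a)=\big[1-\gamma+x(s,a)-\gamma Px\big]+\gamma PW+\big[\psi(u(s,a))-\gamma P\psi(u)\big].$$
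The last bracket has absolute value at most $\eta^2$. Unroll these equations $T$ times. The first brackets sum to $e^{x(z)}N[x](z)$. Since $q_x(\tau)\le e^2\pi^*(\tau)$ on these paths, the remaining terms total at most $c(H\eta^2+\gamma^T)$ in absolute value. Multiply by $e^{-x(z)}$.

(b) Let $v$ be the fixed point of the monotone contraction
$$v(s)\mapsto\sum_aq_x(a|s)\big(1-\gamma+\gamma Pv(s,a)\big).\tag{10}$$
Then $0<v\le1$. Put $x^+(s)=x(s)-\log v(s)$ and $x^+(s,a)=\gamma Px^+(s,a)$. In $N[x]$, the term $x(s_t,a_t)-\gamma x(s_{t+1})$ averages to zero. Unrolling (10) therefore gives the claim about $N[x]$. By Jensen's inequality,
$$\sum_aq_{x^+}=v(s)^{-1}\sum_aq_xe^{\gamma P\log v}\le1.$$

Let $E=\Delta-x$, so that $E(s,a)=\gamma PE$ and $q_x=\pi^*e^{E(s,a)-E(s)}$. By Jensen's inequality, (10) maps $e^{-E}$ to at least $e^{-E}$. Thus $v\ge e^{-E}$ and $0\le x^+\le\Delta$, so $x^+$ is admissible.

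The function $\varphi(y)=y\big(1-\frac{\log y}{1+\eta}\big)$ is concave and nondecreasing on $[1,e^\eta]$. Admissibility gives $1\le\sum_a\pi^*e^{E(s,a)}\le e^{E(s)}$. Hence (10) maps $\bar v=1-E/(1+\eta)$ to
$$e^{-E(s)}\sum_a\pi^*\varphi(e^{E(s,a)})\le e^{-E(s)}\varphi(e^{E(s)})=\bar v(s).$$
It follows that $v\le\bar v$. At states, $\Delta-x^+=E+\log v\le\log\varphi(e^\eta)=\eta-\log(1+\eta)$. Averaging gives the bound at pairs. ∎

#### 2) Coordinated sampling

Fix $\Omega=\Omega_t(z)$ and $n\ge1$. The seed supplies a Poisson process on $\Omega\times(0,\infty)$ whose intensity is counting measure times Lebesgue measure. Skill $i$ *keeps* a point $(\tau,u)$ if $y_i:=n\pi_i(\tau)/u\ge1$. It keeps $n$ points in expectation. For a function $f$ on $\Omega$, put
$$Y=\sum_{\text{points kept by all skills}}f(\tau)\,\frac{\prod_iy_i^{w_i}}{n\min_iy_i}.$$

**Lemma 4.** *Let $0<\lambda\le1$ and $\kappa=1+1/\lambda$. Suppose that $G|f|\le B\nu$, where $\sum_\tau\nu^{1+\lambda}\pi_i^{-\lambda}\le M$ for every $i$. Then*
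$$\mathbb E\Big|Y-\sum_\tau G(\tau)f(\tau)\Big|\le3B(KM)^{1/(1+\lambda)}n^{-1/\kappa}.$$

*Proof.* The common points form a Poisson process with intensity $\mu(\tau)=n\min_i\pi_i(\tau)$, and each contributes $g=Gf/\mu$. So $\mathbb EY=\sum Gf$, and
$$I:=\sum\mu|g|^{1+\lambda}\le B^{1+\lambda}KMn^{-\lambda}.$$
Assume $I>0$ and split the sum at $|g|=h:=I^{1/(1+\lambda)}$. The small terms have total variance at most $h^{1-\lambda}I=h^2$. The large terms, after centering, have expected absolute value at most $2h^{-\lambda}I=2h$. ∎

#### 3) Nesting sketches

We now allow strings at all nodes. Let $g$ be a field determined by the compound task. Write $m(g,\eta)\ge1$ for the least length such that, for every $L$-compatible task and node $z$, the strings at $z$ determine $g(z)$ within $\eta$ with probability at least $3/4$. Estimates are clipped to $[0,L]$. Taking the median of independent copies reduces the failure probability to $\zeta$, at a cost factor $O(\log(1/\zeta))$.

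**Lemma 5.** *Suppose that $g$ is admissible and $q_g$ satisfies (4), with $1/(K(L+1))\le\lambda\le1$. Put $\kappa=1+1/\lambda$ and $m_j=m(g,2^{-j})$. Let $\log_2T\le j_0\le J\le T$ be integers and $e^{-T}\le\eta\le1$. Let $\mathcal F[x]$ be either $N[x]$ or $\gamma Px$, and suppose that*
$$|\mathcal F[x](z)-y(z)|\le\eta/2\quad\text{whenever }\|x-g\|\le2^{-J}.$$
*Then $y(z)$ can be decoded within $\eta$, with probability at least $3/4$, from strings of length*
$$T^c\Big[\eta^{-\kappa}m_{j_0}+\sum_{j=j_0}^J\big(1+(2^{-j}/\eta)^\kappa\big)m_j\Big].$$
*For $\mathcal F[x]=\gamma Px$, only sketches of $g$ at states are needed.*

*Proof.* Both functionals have the form $\sum_t\sum_\tau G(\tau)f_x(\tau)$, where $f_x(\tau)$ is a known function of at most $2T+1$ values of $x$ along $\tau$. For fields $x,x'$ within $1/T$ of $g$,
$$G|f_x|\le c\gamma^tq_g,\qquad G|f_x-f_{x'}|\le cT\|x-x'\|\,\gamma^tq_g.\tag{11}$$

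For each level $j_0\le j\le J$, take a sketch of $g$ with accuracy $2^{-j}$ and failure probability $\zeta$, to be chosen below. It defines a random field $\hat x_j$. For the analysis only, let $x_j$ be $\hat x_j$ clipped at every node to within $2^{-j}$ of $g$. Expand
$$\mathcal F[x_J]=\mathcal F[x_{j_0}]+\sum_{j>j_0}\big(\mathcal F[x_j]-\mathcal F[x_{j-1}]\big).$$
Separating the values of $t$ gives at most $T^2$ path sums. Estimate each with a fresh Poisson process.

Conditionally on the fields, Lemma 4 applies with $\nu=\gamma^tq_g$ and $M=cT$. By (11), we may take $B=c$ at level $j_0$ and $B=cT2^{-j}$ at higher levels. Choosing $n=\lceil T^c(B/\eta)^\kappa\rceil$ makes each expected error at most $\eta/(100T^2)$. The total error is then at most $\eta/4$, except with probability $0.04$.

For every point that it keeps, skill $i$ stores:

- a random label that the seed attaches to the point;
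- $\log y_i$, rounded to a multiple of $\eta/T^c$;
- its own strings, for the one or two levels involved, at the nodes of the path.

The decoder matches labels, decodes the fields along the common paths, and evaluates the estimators.

It remains to bound the storage and the failures of this implementation. Let $n_{\rm tot}$ be the sum of all the parameters $n$, so that $\log n_{\rm tot}\le cT$. Cap each list at $100KT^2n$ points and each $y_i$ at $100Kn_{\rm tot}$. A skill that exceeds a cap stores a failure symbol. The expected number of points with $y_i>b$ is $n/b$, so each kind of cap is exceeded with probability at most $0.01$ over all the skills.

Within the caps there are at most $e^{cT}$ stored points and nodes. Labels of $cT$ bits therefore collide with probability at most $0.01$. The Poisson processes are independent of the fields, so with $\zeta=e^{-cT}$ we have $\hat x_j=x_j$ at all stored nodes, except with probability $0.01$.

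Rounding changes each term by a relative amount $O(\eta/T^c)$. By (11), the expected sum of the absolute values of the terms is at most $cT^3$. Rounding thus contributes at most $\eta/4$, except with probability $0.01$.

The failure probabilities sum to less than $1/4$. Adding the lengths of the lists gives the stated bound. Each skill has used only its own policy, the dynamics and the seed. ∎

#### 4) Reaching moderate accuracy

Start from $x^0=0$, which is the uncorrected composition, and set $x^{k+1}=(x^k)^+$. The map $\eta\mapsto\eta-\log(1+\eta)$ subtracts at least $\log2$ when $\eta\ge1$, and is always at most $\eta^2/2$. By Lemma 3(b), some $k\le c\log\log T$, independent of the task, gives $\|\Delta-x^k\|\le T^{-14}$.

Let $x$ be one of the iterates and let $e^{-\sqrt T/2}\le\eta\le1$. If $\|x'-x\|\le\eta/T^3$, then (11) and Lemma 3(b) give
$$|N[x'](s)-e^{-x^+(s)}|\le c\eta/T+\gamma^T\le e^{-L}\eta/2.$$
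Apply Lemmas 2 and 5 with the single level $j_0=J=\lceil\log_2(T^3/\eta)\rceil$. This recovers $e^{-x^+(s)}$ within $e^{-L}\eta$. Clipping to $[e^{-L},1]$ and taking logarithms recovers $x^+(s)$ within $\eta$.

A second application of Lemma 5, to $\gamma Px^+$, handles pairs. Provided the accuracies involved are at least $e^{-\sqrt T/2}$, we obtain
$$m(x^+,\eta)\le(T/\eta)^c\,m(x,\eta/T^7).$$
Iterate this $k$ times from $\eta=T^{-14}$. All accuracies are at least $T^{-14-7k}$, so the proviso holds for large $c_0$. Since $x^0$ needs no information,
$$m(\Delta,T^{-13})\le T^{c(\log\log T)^2}.\tag{12}$$

#### 5) Reaching the sharp exponent

Let $\kappa=\kappa^*$, or $\kappa^{\rm det}$ for deterministic dynamics. Put $j_0=\lceil6\log_2T\rceil$ and
$$S_j=2^{-\kappa j}m(\Delta,2^{-j}).$$
Inequality (12) bounds $S_j$ for $j\le2j_0$.

For $2j_0<j\le\lceil\log_2(1/\delta)\rceil$, take $J=\lceil2j/3\rceil$ and $\eta=e^{-L}2^{-j}$. Since $2^{-2J}\le T^{-4}2^{-j}$, Lemma 3(a) verifies the hypothesis of Lemma 5 for $g=\Delta$ and $y=e^{-\Delta}$. Lemma 1 supplies (4). After clipping and taking logarithms, and using $2^{\kappa j_0}\le T^c$, we get
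$$S_j\le T^c\max_{j_0\le l\le\lceil2j/3\rceil}S_l.$$
This recursion reaches $j\le2j_0$ within $c\log\ell$ steps. Because $T\le(H\ell)^c$ and $\log\log T\le c\log\ell$, it follows that
$$m(\Delta,\delta)\le\delta^{-\kappa}(H\ell)^{c\log^2\ell}.$$
Finally, amplify to failure probability $\zeta=e^{-(2L+1)T}\le\delta^2$, at a further cost factor $cT$. This proves the claim about $\hat Q$.

#### 6) Regret

Put $u=\hat\Delta-\Delta\in[-L,L]$. Then $\hat\pi\propto\pi^*e^{-u}$, so $\hat\pi\le e^{2L}\pi^*$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(\hat\pi(\cdot|s)\|\pi^*(\cdot|s)\big)\le c\sum_a\pi^*(a|s)u(s,a)^2.$$
Let $\mathcal B$ be the random set of pairs where $|u|>\delta$. In (1), change measure to $\pi^*$ for the contribution of $\mathcal B$ during the first $T$ steps:
$$V^*(s)-V^{\hat\pi}(s)\le cH\delta^2+cH\gamma^T+c\sum_{t<T}e^{2Lt}\Pr\nolimits_{\pi^*}\big((s_t,a_t)\in\mathcal B\big).$$
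The trajectory law of $\pi^*$ does not depend on the seed. The last term therefore has expectation at most $cTe^{2LT}\zeta\le c\delta^2$. Also $\gamma^T\le\delta^2$, which completes the proof. ∎

### C. Proof of Theorem 2

In this part, implied constants may depend on all the fixed parameters, but not on $n$, $t$ or $\delta$.

**Reduction.** Suppose that a family from Section V has $C<L$ and *separation* $\eta$: every value of $\Delta(s_1)$ with $\chi_J=1$ exceeds every value with $\chi_J=0$ by at least $\eta$.

Mix each policy with a sufficiently small amount of the uniform policy. The family is finite, and $C$ and $\Delta$ are continuous in the policies as long as $\sum_aG(a|s)>0$ at each state. So the rewards $\log\pi_i$ become finite, while $C\le L$ and separation $\eta/2$ are preserved.

The values $Q_i(s_0,\cdot)=-\log2$ carry no information. For the action $a$ leading to $s_1$,
$$Q^*(s_0,a)=-\log2-\gamma\Delta(s_1),\qquad\pi^*(a|s_0)=\big(1+e^{\gamma\Delta(s_1)}\big)^{-1}.$$
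Both quantities have separation $\Omega(\eta)$. By (1) and Pinsker's inequality, expected regret at most $\delta^2$ implies $|\hat\pi(a|s_0)-\pi^*(a|s_0)|\le2\delta$ with probability at least $7/8$. Hence, if $\delta$ is below a small constant multiple of $\eta$, either guarantee recovers $\chi_J$ with probability at least $3/4$.

Let $\chi$ be uniform, let $F$ be the $2m$ bits of skill 1 at $s_0$, and let $\omega$ be the seed. The other strings depend only on $J$ and $\omega$, so every bit of $\chi$ can be predicted from $(F,\omega)$. With $h_2$ the binary entropy, Fano's inequality gives
$$2m\ge I(\chi;F\mid\omega)\ge\sum_JI(\chi_J;F\mid\omega)\ge n\big(1-h_2(1/4)\big).\tag{13}$$

**A single decision.** In Section V-B,
$$e^{-\Delta(s_1)}=1-\rho+\rho\,n^{-1/K}\mathbf 1\{\chi_J=0\}.$$
Thus $C\le L/2$ and the separation is at least $\rho n^{-1/K}$. Taking $n$ to be a small constant multiple of $\delta^{-K}$, (13) gives $m=\Omega(\delta^{-K})$.

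**Persistent disagreement.** We first construct the boxes. Draw $\lfloor(\phi\sigma)^{-t}/8\rfloor$ boxes independently and uniformly. The expected fraction of each that is covered by the others is at most $1/8$. In some outcome, therefore, at least half of the boxes have covered fraction at most $1/4$. Keeping these gives $n=\Omega((\phi\sigma)^{-t})$.

The local divergence $d(s)$ equals $\bar d$ at live inner states and $0$ at dead inner states. At dead leaves it equals a constant $d_0$, by the symmetry between $\mu^+$ and $\mu^-$. At live leaves it equals $0$ or a constant $d_1>0$. Both $d_0$ and $d_1$ tend to zero with $\rho$.

Under any action, a live state has a live successor with probability at most $\sigma$. Induction and (5) then give
$$C\le\frac{\bar d}{1-\gamma\sigma}+\max\{d_0,d_1\}<L$$
for small $\rho$, uniformly in $t$. We also take $\rho$ small enough that $d_1\le1$.

At a live inner state, (2) becomes
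$$e^{-\Delta(s)}=e^{-\bar d}\ \operatorname*{avg}_{a\in A_l}\ e^{-\gamma P\Delta(s,a)}.$$
At dead states the bias depends only on depth. Let $\Delta^0$ and $\Delta^1$ solve this recursion with all live leaves assigned $0$ and $d_1$, respectively. On live states they depend only on depth, and not on $J$ or $\chi$. Moreover,
$$\Delta^1(s_1)-\Delta^0(s_1)=(\gamma\sigma)^td_1.$$

If $\chi_J=0$, every live leaf has divergence zero, so $\Delta=\Delta^0$. If $\chi_J=1$, put $E=\Delta^1-\Delta\ge0$. It vanishes at dead states and at three quarters or more of the live leaves, and it equals $d_1$ at the remaining live leaves. At live inner states, Jensen's inequality gives
$$e^{E(s)}-1=\operatorname*{avg}_{a\in A_l}\big(e^{\gamma PE(s,a)}-1\big)\le\gamma\sigma\operatorname*{avg}_{\text{live children }s'}\big(e^{E(s')}-1\big).$$
Therefore
$$E(s_1)\le(\gamma\sigma)^t(e^{d_1}-1)/4\le(\gamma\sigma)^td_1/2,$$
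and the separation is at least $(\gamma\sigma)^td_1/2$.

Choose the largest $t$ for which the reduction applies. Then $(\gamma\sigma)^t=\Theta(\delta)$, and (13) gives
$$m=\Omega(\delta^{-\kappa'}),\qquad\kappa'=\frac{\log(1/\phi)+\log(1/\sigma)}{\log(1/(\gamma\sigma))}.$$
Subject to (5), let $\gamma\sigma$ approach any $\beta\in(0,\gamma]$ and let $\log(1/\phi)$ approach $KL(1-\beta)$. Then $\kappa'$ approaches the corresponding fraction in (3). Keeping $\sigma=1$ gives the deterministic fraction. Together with the single-decision instance, this proves the theorem for every $\kappa<\kappa^*$, and with deterministic dynamics for every $\kappa<\kappa^{\rm det}$. ∎
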